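\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Fr}{\mathrm{Free}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On counting colourings using the spectral radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, asymptotically, the computational threshold for approximately counting proper $q$-colourings in terms of the spectral radius $\varrho$ of the adjacency matrix. For every $\eps\in(0,1)$ and every sufficiently large fixed $q$, there is an FPRAS for all graphs with $\varrho^2\le(4-\eps)q\ln q$. Unless ${\rm NP}={\rm RP}$, there is none for the graphs with $\varrho^2\le(4+\eps)q\ln q$. Hence, the critical number of colours is $(1+o(1))\varrho^2/(8\ln\varrho)$. We also show the following:
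\begin{enumerate}[(a)]
\item For large $q$, Glauber dynamics can be exponentially slow already when $\varrho^2\le(2+\eps)q\ln q$.
\item The largest modulus of a chromatic root over all graphs of spectral radius at most $\varrho$ is $(1+o(1))\varrho^2/(4\ln\varrho)$.
\item The largest modulus of a chromatic root over all planar graphs of maximum degree at most $\Delta$ is $(1+o(1))\Delta/\ln\Delta$.
\end{enumerate}
The main tool is an expansion over bridgeless subgraphs in which the effect of common neighbours is summed with the exact constant. The FPRAS combines this expansion with a Markov chain on the equality patterns of small sets of strongly correlated vertices.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $G=(V,E)$ be a finite simple graph, and let $P_G(q)$ be the number of its proper $q$-colourings. As a function of $q$, this is the \emph{chromatic polynomial} of $G$. We study the problem of approximating $P_G(q)$ for fixed $q$. An FPRAS is a randomised algorithm which, with probability at least $3/4$, approximates this number within a factor $1\pm\theta$, in time polynomial in $|V|$ and $1/\theta$. An FPTAS is a deterministic algorithm with the same guarantee.

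The complexity of such problems is usually described by the maximum degree $\Delta$. For the Hard-core model, Weitz \cite{Weitz} and Sly \cite{Sly10} showed that the problem turns hard at the uniqueness threshold of the $\Delta$-regular tree. For colourings, Galanis, \v Stefankovi\v c and Vigoda \cite{GSV} proved hardness for even $4\le q<\Delta$, and a recent preprint \cite{DeltaTwo} establishes rapid mixing of Glauber dynamics for $q\ge\Delta+2$.

On irregular graphs, one would like to replace $\Delta$ by a smaller effective degree. Hayes \cite{Hayes} proposed the spectral radius $\varrho=\varrho(G)$ of the adjacency matrix, which lies between $\sqrt\Delta$ and $\Delta$. Sinclair, Srivastava, \v Stefankovi\v c and Yin \cite{SSSY} used the connective constant. Our starting point is the work of Efthymiou \cite{Eft}. For the Hard-core and Ising models on bounded degree graphs, it shows that the tree uniqueness condition still gives optimum mixing when the branching number is replaced by $\varrho$, or by a local version of the connective constant.

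This raises the question of how many colours are needed for a given $\varrho$. Colourings exist for $q\ge\varrho+1$ by a theorem of Wilf \cite{Wilf}, so the two-spin results suggest an answer linear in $\varrho$. The known algorithms need far more. Hayes \cite{Hayes} uses $\Delta+O(\varrho)$ colours, and $\Delta$ can be as large as $\varrho^2$. Hayes, Vera and Vigoda \cite{HVV} sample colourings of planar graphs with $q=\Omega(\Delta/\ln\Delta)$ colours, and they extend their results in part to graphs with $\varrho\le\Delta^{1-\Omega(1)}$. This points to the order $\varrho^2/\ln\varrho$.

We show that there is a sharp computational transition at $q=(1+o(1))\varrho^2/(8\ln\varrho)$. Our main result is the algorithmic side.

\begin{theorem}\label{thm:fpras}
For every $\eps\in(0,1)$ there is $q_0$ such that the following holds for every fixed integer $q\ge q_0$. There is an FPRAS for $P_G(q)$ on the graphs $G$ with
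\[
\varrho(G)^2\le(4-\eps)\,q\ln q .
\]
\end{theorem}

There is no other assumption on $G$. The degrees can be as large as $(4-\eps)q\ln q$, so that in a typical colouring some vertices see every other colour in their neighbourhood. The exponent of the running time depends on $q$ and $\eps$. The constant $4$ cannot be improved.

\begin{theorem}\label{thm:hard}
For every $\eps\in(0,1)$ there is $q_0$ such that the following holds for every fixed integer $q\ge q_0$. Unless ${\rm NP}={\rm RP}$, there is no FPRAS for $P_G(q)$ on the graphs $G$ with $\varrho(G)^2\le(4+\eps)q\ln q$. This remains true if, in addition, at most $(4+\eps)q\ln q$ self-avoiding walks of length two start from each vertex.
\end{theorem}

The additional condition says that the radius-$2$ connective constant of \cite{Eft} is $O(\sqrt{q\ln q})$. Hence, a number of colours linear in that parameter does not suffice either.

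The mechanism behind Theorem \ref{thm:hard} is known. Colourings of a subdivided graph simulate the ferromagnetic Potts model. Galanis, \v Stefankovi\v c, Vigoda and Yang \cite{GSVY} deduced from this that counting colourings of bipartite graphs is \#BIS-hard for $q\le\Delta/(2\ln\Delta)$. The subdivision of a $\Delta$-regular graph has $\varrho^2=2\Delta$, which gives the same constant. We give a direct proof of NP-hardness. The main point of this paper is that no other graph is hard at an asymptotically smaller spectral radius.

\subsection{Further results for chromatic roots}
Sokal \cite{Sokal} proved that all complex roots of $P_G$ have modulus $O(\Delta)$. Brown, Hickman, Sokal and Wagner \cite{BHSW} obtained the sublinear bound $(1+o(1))\Delta/\ln\Delta$ for generalised theta graphs. They also showed that $K_{2,k}$ has a root of modulus $(1+o(1))k/\ln k$. Our expansion gives the following.

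\begin{theorem}\label{thm:roots}
For every $\eps\in(0,1)$ there is $q_0$ such that the following holds. Let $q\in\mathbb C$ with $|q|\ge q_0$, and let $G$ satisfy one of the two conditions below:
\begin{enumerate}[(a)]
\item $\varrho(G)^2\le(2-\eps)|q|\ln|q|$,
\item $G$ has maximum degree at most $(1-\eps)|q|\ln|q|$ and degeneracy at most $|q|^{\eps/1000}$.
\end{enumerate}
Then $P_G(q)\ne0$. If $q$ is a fixed positive integer, there is an FPTAS for $P_G(q)$ on these graphs.
\end{theorem}

Planar graphs have degeneracy at most $5$. The graph $K_{2,k}$ is planar, with $\Delta=k$ and $\varrho^2=2k$. So the example from \cite{BHSW} shows that both parts are tight, and we obtain the following.

\begin{corollary}
As $\varrho\to\infty$, the supremum of the moduli of the chromatic roots of graphs with spectral radius at most $\varrho$ is $(1+o(1))\varrho^2/(4\ln\varrho)$. As $\Delta\to\infty$, the same supremum over planar graphs of maximum degree at most $\Delta$ is $(1+o(1))\Delta/\ln\Delta$.
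\end{corollary}

\subsection{Results for Glauber dynamics}
Theorem \ref{thm:fpras} reaches values of $q$ which are only half the modulus of the largest chromatic roots. It also passes the point where Glauber dynamics can slow down.

\begin{theorem}\label{thm:slow}
For every $\eps\in(0,1)$ and every sufficiently large fixed $q$, there are arbitrarily large graphs with $\varrho^2\le(2+\eps)q\ln q$ on which Glauber dynamics for $q$-colourings has mixing time $\exp(\Omega(|V|))$.
\end{theorem}

Our positive results are about counting. The class in Theorem \ref{thm:fpras} is not closed under fixing colours, and we do not claim a sampler for it.

\subsubsection*{Notation}
We write $A_G$ for the adjacency matrix, $G[X]$ for an induced subgraph and $\one_X$ for an indicator vector. The number of neighbours of $u$ in $X$ is $d_X(u)$. All norms are Euclidean. Throughout the proofs, $Q=|q|$. The notation $o(1)$ refers to $Q\to\infty$ with $\eps$ and $\delta$ fixed, uniformly in the graph.

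\section{Approach}\label{sec:approach}

This section is informal and is not used in the proofs.

\subsubsection*{The two constants:}
Suppose that all vertices of a set $X$ take the same colour. This costs a factor $q^{-(|X|-1)}$. In return, a vertex with $d\ge1$ neighbours in $X$ loses one colour rather than about $d$ colours, which is a gain of roughly $e^{(d-1)/q}$. Since $d-1\le d^2/4$, we have
\begin{equation}\label{eq:basic}
\sum\nolimits_{u}(d_X(u)-1)_+\ \le\ \tfrac14\|A_G\one_X\|^2\ \le\ \tfrac14\varrho^2|X| .
\end{equation}
For $\varrho^2<2q\ln q$, the cost exceeds the gain for every $X$ with $|X|\ge2$. For $\varrho^2<4q\ln q$, it does so for every large $X$.

\subsubsection*{Bridges and valleys:}
The usual expansion of $P_G$ over connected subgraphs diverges when $\Delta\gg q$. After centring the edge weights, only bridgeless subgraphs contribute. This expansion goes back to Nagle \cite{Nagle}. The number of such subgraphs grows by a factor $O(\varrho)$ per edge, rather than $O(\Delta)$.

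This count alone is too crude for the constant, because the gain in \eqref{eq:basic} is as large as $q^{1-\Theta(\eps)}$ per vertex of $X$. We use the principal eigenvector as a height function. The vertices responsible for the gain lie far below their neighbours, and we call them \emph{valleys}. We group subgraphs by their minimum spanning tree, with the edges at valleys ordered first. The valleys which are leaves of the tree can then be summed with essentially no loss. What remains is a tree for which rough estimates suffice.

\subsubsection*{Blocks and patterns:}
Between the two constants, small sets may prefer to be monochromatic. We merge them into \emph{blocks}. A block can then act as a common neighbour of other blocks, which triggers further merges. We show that the spectral bound survives this process with no loss, so the blocks stay small.

The expansion converges once we fix which vertices of each block have equal colours. It remains to sum over these \emph{patterns}. Their interactions are small in operator norm, although the row sums need not be small. This is the situation covered by the mixing condition of Hayes \cite{Hayes}.

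\section{Polymer bounds from overlaps}\label{sec:technical}

Let $\cB$ be a partition of $V$ into blocks. For distinct $u,x\in\cB$, let $m(u,x)$ be the number of edges of $G$ between them. The \emph{quotient} $\Gamma$ is the simple graph on $\cB$ in which $u,x$ are adjacent when $m(u,x)>0$. For $X\subseteq\cB$ and $u\in\cB\setminus X$, define the \emph{overlap}
\[
c_u(X)=\sum\nolimits_{x\in X}m(u,x)-\max\nolimits_{x\in X}m(u,x),\qquad c_u(\emptyset)=0 .
\]
It is non-negative, and $c_u(X\cup Y)\ge c_u(X)+c_u(Y)$ for disjoint $X,Y$. When all blocks are singletons, $c_u(X)=(d_X(u)-1)_+$.

\begin{definition}\label{def:adm}
For $\delta\in(0,1)$, the partition $\cB$ is \emph{$\delta$-admissible} for $q$ if
\begin{enumerate}[(a)]
\item every block has at most $s=1/\delta$ vertices,
\item $\varrho(\Gamma)^2\le Q^{1+\delta/240}$,
\item $\sum_{u\in\cB\setminus X}c_u(X)\le(1-\delta)(|X|-1)\,Q\ln Q$ for every non-empty $X\subseteq\cB$.
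\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:blocks}
Let $\eps\in(0,1)$, let $\delta=\eps/12$, and let $q$ be a sufficiently large integer. Every graph with $\varrho(G)^2\le(4-\eps)q\ln q$ has a $\delta$-admissible partition, and one can be found in time $|V|^{O(1/\eps)}$.
\end{theorem}

Let $q>s^2$ be an integer. A \emph{pattern} $\pi=(\pi_u)_{u\in\cB}$ consists of a partition $\pi_u$ of each block $u$ into independent sets of $G$. Let $Z(\pi)$ count the proper colourings of $G$ whose colour classes induce $\pi_u$ on each block $u$. Thus $P_G(q)=\sum_\pi Z(\pi)$.

Given $\pi$, let $\sigma_u$ be a uniformly random colouring of $u$ which induces $\pi_u$, independently for different blocks. For an edge $e=ux$ of $\Gamma$, let $\chi_e$ indicate that some edge of $G$ between $u$ and $x$ is monochromatic. Put
\[
p_e=\E\chi_e\le\frac{m(u,x)}q\le\frac{s^2}q,\qquad g_e=\frac{p_e-\chi_e}{1-p_e},\qquad\text{so that}\quad 1+g_e=\frac{1-\chi_e}{1-p_e}.
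\]
Writing $(q)_j=q(q-1)\cdots(q-j+1)$, we have
\begin{equation}\label{eq:Zpi}
Z(\pi)=\prod_{u\in\cB}(q)_{|\pi_u|}\cdot\prod_{e\in E(\Gamma)}(1-p_e)\cdot\Xi_{\cB},\qquad\text{where}\quad\Xi_Y=\E\prod_{e\in E(\Gamma[Y])}(1+g_e).
\end{equation}
A \emph{polymer} is a set $S\subseteq\cB$ with $|S|\ge2$ such that $\Gamma[S]$ is connected. Its weight is
\[
\zeta(S)=\sum\nolimits_F\E\prod\nolimits_{e\in F}g_e ,
\]
where $F$ ranges over the connected spanning subgraphs of $\Gamma[S]$. The weight depends only on the patterns of the blocks in $S$. By independence, $\Xi_Y$ is the sum of $\prod_i\zeta(S_i)$ over all collections of disjoint polymers $S_i\subseteq Y$.

We call the above the \emph{integer setting}. If all blocks are singletons, there is only one pattern. Then all these expectations are rational functions of $q$, with poles only at $0$ and $1$, and
\begin{equation}\label{eq:single}
P_G(q)=q^{|V|}(1-1/q)^{|E|}\,\Xi_V .
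\end{equation}
For singleton blocks we therefore also allow complex $q$, and we call this the \emph{complex setting}.

\begin{theorem}\label{thm:polymer}
Let $\delta\in(0,1)$, $\alpha=\delta/4$ and $\eta>0$. In either setting, suppose that $Q$ is sufficiently large in terms of $\delta,\eta$, and that $\cB$ is $\delta$-admissible. Then there are numbers $w(S)$, independent of the pattern, such that $|\zeta(S)|\le w(S)$ for every polymer $S$ and
\begin{equation}\label{eq:KP}
\sum\nolimits_{S\ni v}w(S)e^{\alpha|S|}\le\eta\qquad\text{for every }v\in\cB .
\end{equation}
\end{theorem}

\section{Structure of the paper}

Section \ref{sec:prelim} collects standard tools. Theorems \ref{thm:blocks} and \ref{thm:polymer} are proved in Sections \ref{sec:blocks} and \ref{sec:polymer}. In Section \ref{sec:alg} we deduce Theorems \ref{thm:fpras} and \ref{thm:roots}. Section \ref{sec:hard}, which can be read on its own, proves Theorems \ref{thm:hard} and \ref{thm:slow}. Two proofs from Section \ref{sec:polymer} are deferred to Section \ref{sec:remaining}.

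\section{Preliminaries for the Analysis}\label{sec:prelim}

\subsection{The spectral radius}
If $\varrho(G)\le r$, then $G$ has maximum degree at most $r^2$, and every subgraph has average degree at most $r$. By repeatedly removing a vertex of minimum degree, we can orient the edges so that all out-degrees are at most $r$. Taking a principal eigenvector on each component gives a positive vector $\phi$ with $A_G\phi\le r\phi$.

If $G$ has maximum degree $\Delta$ and degeneracy $D$, then $\varrho(G)^2\le4D\Delta$. Indeed, $A_G=M+M^{\sf T}$ for a non-negative matrix $M$ with row sums at most $D$ and column sums at most $\Delta$.

\subsection{The cluster expansion}
We use the theorem of Koteck\'y and Preiss in the following form; see also \cite[Chapter 5]{FV}.

\begin{theorem}[\cite{KP}]\label{thm:KP}
Suppose that $|\zeta(S)|\le w(S)$ for all polymers, and that \eqref{eq:KP} holds with $\eta\le\alpha/2$. Then there are numbers $\Phi_X$ such that
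\[
\Xi_Y=\exp\Big(\sum\nolimits_{X\subseteq Y}\Phi_X\Big)\qquad\text{for every }Y\subseteq\cB .
\]
Each $\Phi_X$ depends only on the weights of the polymers inside $X$, is real if they are real, and vanishes unless $X$ is a polymer. Moreover, $|\Phi_X|\le b_X$, where $b_X$ depends only on $w$ and
\begin{equation}\label{eq:bX}
\sum\nolimits_{X\ni v}b_X\,e^{\alpha|X|/2}\le\eta\qquad\text{for every }v\in\cB .
\end{equation}
\end{theorem}

To obtain this form, apply the usual statement with the functions $a(S)=\eta|S|$ and $d(S)=\alpha|S|/2$, after adding the singletons as polymers of weight zero. Then $\Phi_X$ is the sum of the cluster terms with support $X$. The number $b_X$ is the same sum, with weights $w$ and absolute values.

\subsection{Glauber dynamics}
Consider a positive distribution on a product of $N$ finite sets. Glauber dynamics repeatedly resamples a uniformly chosen coordinate from its conditional law. Suppose that changing coordinate $u$ changes the conditional law of coordinate $v$ by at most $R(v,u)$ in total variation, where $R$ is a non-negative matrix.

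\begin{theorem}[\cite{Hayes}]\label{thm:hayes}
If $\|R\|\le1/2$, then Glauber dynamics is within total variation distance $\theta$ of equilibrium after $\lceil2N\ln(N/\theta)\rceil$ steps, from any initial state.
\end{theorem}

\subsection{Minimum spanning trees}
Fix a total order on the edges of a graph. For a subtree $T$, call an edge $e\notin T$ \emph{free} if both its ends are in $T$ and $e$ comes after every edge on the path of $T$ between them. Let $\Fr(T)$ be the set of free edges. A connected subgraph $F$ on $V(T)$ has minimum spanning tree $T$ if and only if $T\subseteq F\subseteq T\cup\Fr(T)$. Summing over these $F$ gives
\begin{equation}\label{eq:penrose}
\sum\nolimits_F\prod\nolimits_{e\in F}g_e=\prod\nolimits_{e\in T}g_e\prod\nolimits_{e\in\Fr(T)}(1+g_e).
\end{equation}
Identities of this kind are due to Penrose \cite{Penrose}. The idea of ordering the attractive interactions first is from Procacci and Yuhjtman \cite{PY}.

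\section{Proof of Theorem \ref{thm:blocks} - Forming the blocks}\label{sec:blocks}

Put $\rho=\sqrt{4(1-3\delta)q\ln q}$, so that $\varrho(G)\le\rho$, and put $\Lambda=\lceil(1-2\delta)q\ln q\rceil$. Orient $G$ with out-degrees at most $\rho$. Let $(Mx)(u)=\sum_{u\to v}x(v)$. For $U,B\subseteq V$, let $a(U,B)$ be the number of arcs with tail in $U$ and head in $B$.

Let $\psi(j)=\lfloor j^2/4\rfloor$. Checking parities gives $\psi(i+j)-\psi(i)-\psi(j)=\lceil ij/2\rceil\ge\min\{i,j\}$ for integers $i,j\ge0$. Adding non-negative integers one at a time, starting from the largest, we get
\begin{equation}\label{eq:psi}
\psi\Big(\sum\nolimits_ij_i\Big)-\sum\nolimits_i\psi(j_i)\ \ge\ \sum\nolimits_ij_i-\max\nolimits_ij_i\ \ge\ 0 .
\end{equation}
For a partition $\cB$, a set $B\subseteq V$ and a vector $x\in\mathbb R^V_{\ge0}$, define
\[
\Psi_\cB(B)=\sum_{U\in\cB}\psi(a(U,B)),\qquad\cQ_\cB(x)=\sum_{U\in\cB}\Big(\sum_{u\in U}(Mx)(u)\Big)^2 .
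\]
Note that $\cQ_\cB(\one_B)\ge4\Psi_\cB(B)$.

Start from the partition into singletons. As long as there are distinct blocks $B_1,\dots,B_k$, with $k\ge2$, such that
\begin{equation}\label{eq:merge}
\Psi_\cB(B_1\cup\dots\cup B_k)-\sum\nolimits_i\Psi_\cB(B_i)>\Lambda(k-1),
\end{equation}
merge them into one block.

Every block $B$ of the current partition satisfies $\Psi_\cB(B)\ge\Lambda(|B|-1)$. This is clear at the start. If it holds for $\cB$ and a merge produces $\cB'$, then \eqref{eq:merge} gives
\begin{equation}\label{eq:bound}
\Psi_\cB(B)\ge\Lambda(|B|-1)\qquad\text{for every }B\in\cB' ,
\end{equation}
while $\Psi_{\cB'}\ge\Psi_\cB$ by \eqref{eq:psi}.

Merging increases the form $\cQ_\cB$. The next claim shows that its norm never exceeds $\rho^2$.

\begin{claim}\label{claim:inv}
Let $\cB$ be any partition reachable by this process. For all $J\ge0$ and $x_0,\dots,x_J\in\mathbb R_{\ge0}^V$,
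\begin{equation}\label{eq:inv}
2\sum_{j<J}\langle x_{j+1},Mx_j\rangle+\frac{\cQ_\cB(x_J)}\rho\ \le\ \rho\sum_{j\le J}\|x_j\|^2 .
\end{equation}
\end{claim}

\begin{proof}
First, \eqref{eq:inv} holds with the zero form in place of $\cQ_\cB$. To see this, put $z(v)=(\sum_jx_j(v)^2)^{1/2}$. By Cauchy--Schwarz, the first term is at most $2\sum_{u\to v}z(u)z(v)=\langle z,A_Gz\rangle\le\rho\|z\|^2$.

Now suppose that \eqref{eq:inv} holds, for all sequences, with a quadratic form $\cQ$ that has non-negative coefficients. Let $\cB'$ be a partition such that
\begin{equation}\label{eq:credit}
\cQ(\one_U)\ge\rho^2(|U|-1)\qquad\text{for every }U\in\cB' .
\end{equation}
We show that \eqref{eq:inv} holds with $\cQ_{\cB'}$. Given $x_0,\dots,x_J$, put $y_U=\rho^{-1}\sum_{u\in U}(Mx_J)(u)$ and append the vector $x_{J+1}=\sum_{U\in\cB'}y_U\one_U$. Then
\[
\langle x_{J+1},Mx_J\rangle=\rho\sum_Uy_U^2,\qquad\frac{\cQ(x_{J+1})}\rho\ge\rho\sum_U(|U|-1)y_U^2,\qquad\|x_{J+1}\|^2=\sum_U|U|\,y_U^2 .
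\]
Substituting these into the inequality for $\cQ$ and the longer sequence, we get
\[
2\sum_{j<J}\langle x_{j+1},Mx_j\rangle+\rho\sum_Uy_U^2\le\rho\sum_{j\le J}\|x_j\|^2 .
\]
This is the required inequality, since $\rho\sum_Uy_U^2=\cQ_{\cB'}(x_J)/\rho$.

Condition \eqref{eq:credit} holds for $\cQ=0$ and the singleton partition. At each merge it holds for $\cQ=\cQ_\cB$, by \eqref{eq:bound} and $4\Lambda\ge\rho^2$. The claim follows by induction.
\end{proof}

For a block $B$, take $J=0$ and $x_0=\one_B$. Then $4\Lambda(|B|-1)\le\cQ_\cB(\one_B)\le\rho^2|B|$, which gives $|B|\le1/\delta=s$. In particular, any collection that satisfies \eqref{eq:merge} has at most $s$ blocks. So the process can be run by exhaustive search in time $|V|^{O(s)}$.

Let $\cB$ be the final partition. We have just proved condition (a) of Definition \ref{def:adm}. Let $L$ be the incidence matrix between blocks and vertices. Then $A_\Gamma\le LA_GL^{\sf T}$ entrywise and $\|L\|^2\le s$. Hence $\varrho(\Gamma)\le s\rho$, which gives (b) for large $q$.

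Condition (c) is trivial when $|X|=1$. Let $X$ consist of $k\ge2$ blocks. Since $m(U,B)=a(U,B)+a(B,U)$, inequality \eqref{eq:psi} gives
\[
c_U(X)\le\psi\Big(\sum_{B\in X}a(U,B)\Big)-\sum_{B\in X}\psi(a(U,B))+\sum_{B\in X}a(B,U).
\]
Sum over $U\notin X$. Since \eqref{eq:merge} fails, and at most $\rho s$ arcs leave each block, the total is at most $\Lambda(k-1)+\rho sk\le(\Lambda+2\rho s)(k-1)$. For large $q$ this is at most $(1-\delta)(k-1)q\ln q$. \hfill$\square$

\section{Proof of Theorem \ref{thm:polymer} - Valleys and skeletons}\label{sec:polymer}

In this section, vertices and edges are those of $\Gamma$. Put
\[
r=Q^{(1+\delta/240)/2},\qquad t=Q^{\delta/4}<r .
\]
Fix a positive vector $\phi$ with $A_\Gamma\phi\le r\phi$. An edge $ux$ is \emph{steep}, with tail $u$ and head $x$, if $\phi(x)>(r/t)\phi(u)$. An edge that is steep in neither direction is \emph{flat}. Let $N^+(u)$ be the set of heads of the steep edges with tail $u$. Every vertex $u$ satisfies
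\begin{equation}\label{eq:degrees}
|N^+(u)|\le t,\qquad\#\{\text{flat edges at }u\}\le r^2/t,\qquad\deg(u)\le r^2 .
\end{equation}
The first two bounds follow from $\sum_{x\sim u}\phi(x)\le r\phi(u)$, and the third from $\varrho(\Gamma)\le r$.

Let $F$ be a connected subgraph with at least one edge. A vertex $u$ is a \emph{valley} of $F$ if every edge of $F$ at $u$ is steep with tail $u$. The other vertices form the \emph{core} $K(F)$. No edge of $F$ joins two valleys.

\begin{definition}
A \emph{skeleton} is a subtree $T$ of $\Gamma$, with at least one edge, in which no leaf is a valley. An edge of $T$ is a \emph{valley edge} if it meets a valley, and a \emph{core edge} otherwise. A \emph{chord} is an edge of $\Gamma[K(T)]$ which is not in $T$. It \emph{covers} the edges on the path of $T$ between its ends. The skeleton is \emph{closed} if every core edge is covered by some chord.
\end{definition}

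For a skeleton $T$, let $k(T)=|V(T)|$ and $j(T)=\sum_u(\deg_T(u)-1)$, where $u$ ranges over the valleys. Deleting the core edges splits $T$ into components. Let $C_1,C_2,\dots$ be their intersections with $K(T)$. Counting the edges of this forest gives
\begin{equation}\label{eq:j}
\sum\nolimits_i(|C_i|-1)=j(T).
\end{equation}

\subsection{Reduction to closed skeletons}

Fix a total order of the vertices. For a vertex set $K$, let $E_K$ consist of the following edges, in the following order:
\begin{enumerate}[(i)]
\item the steep edges with tail outside $K$ and head in $K$, ordered by tail and then by head,
\item the flat edges inside $K$,
\item the steep edges inside $K$, in increasing order of $\phi$ at the tail.
\end{enumerate}
Any remaining ties are broken in a fixed way. For a tree $T$, we define $\Fr(T)$ with respect to the ordered set $E_{K(T)}$.

Let $T$ be a skeleton and $u\notin V(T)$. Partition $N^+(u)\cap K(T)$ into classes as follows. Two vertices are in the same class if every edge on the path of $T$ between them meets a valley that precedes $u$. Let $\cY_u$ be the set of classes. Each class lies inside one of the sets $C_i$. Writing $\E_u$ for the expectation over $\sigma_u$ alone, define
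\[
h_{u,Y}=\E_u\Big[\prod_{y\in Y}(1+g_{uy})-1\Big],\qquad
\zeta(S,T)=\E\Big[\prod_{e\in T}g_e\prod_{e\in\Fr(T)}(1+g_e)\prod_{u\in S\setminus V(T)}\ \sum_{Y\in\cY_u}h_{u,Y}\Big].
\]

\begin{lemma}\label{lem:resum}
We have $\zeta(S)=\sum_T\zeta(S,T)$, where $T$ ranges over the closed skeletons with $V(T)\subseteq S$.
\end{lemma}

\begin{proof}
It suffices to treat the integer setting. For singleton blocks, once the edge types and the orders are fixed, both sides are rational functions of $q$.

Call a function \emph{symmetric} if it does not change when the same permutation of colours is applied to all blocks. These permutations act transitively on the values of each $\sigma_u$. So, for symmetric $f$, the conditional expectation $\E[f\mid\sigma_u]$ is constant. In particular, $\E[g_{ux}\mid\sigma_x]=0$. More generally, let $f_1,f_2$ be symmetric functions of disjoint sets of blocks, which contain $u$ and $x$ respectively. Conditioning on $\sigma_u$ and $\sigma_x$ gives
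\begin{equation}\label{eq:bridge}
\E[f_1\,g_{ux}\,f_2]=0 .
\end{equation}

We group the connected spanning subgraphs $F$ of $\Gamma[S]$ by their core $K$. We have $K(F)=K$ if and only if $F\subseteq E_K$ and the following holds:
\begin{itemize}
\item[$(*)$] every $x\in K$ meets an edge of $F$ which is flat or has head $x$.
\end{itemize}
In $E_K$, all such edges at $x$ come before the edges with tail $x$. The first edge of $F$ at $x$ belongs to the minimum spanning tree $\widehat T$ of $F$. Hence, $(*)$ holds for $F$ if and only if it holds for $\widehat T$. By \eqref{eq:penrose},
\begin{equation}\label{eq:trees}
\zeta(S)=\sum_{K}\sum_{\widehat T}\E\Big[\prod_{e\in\widehat T}g_e\prod_{e\in\Fr(\widehat T)}(1+g_e)\Big],
\end{equation}
where $\widehat T\subseteq E_K$ ranges over the spanning trees of $S$ that satisfy $(*)$.

Delete from $\widehat T$ all leaves outside $K$, and call the resulting tree $T$. Each $u\in S\setminus V(T)$ was attached to some $x_u\in N^+(u)\cap K$. The free edges inside $V(T)$ do not depend on these attachments. The free edges at $u$ are the edges $uy$ for which $y$ comes after $x_u$ and lies in the same class as $x_u$. Here the classes are defined as above, with $V(T)\setminus K$ as the set of valleys.

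If $x_u$ has no $T$-neighbour outside $K$, there is no free edge at $u$. Then the term vanishes, because $\E_ug_{ux_u}=0$. In all other terms, each $x_u$ is already the head of an edge of $T$, so $(*)$ holds for $\widehat T$ if and only if it holds for $T$. Thus we may impose $(*)$ on $T$ instead of $\widehat T$, and sum over all attachments.

The trees $T$ obtained in this way are exactly the skeletons with core $K$. Summing over $x_u$ in a class $Y$ gives
\[
\sum_{x\in Y}g_{ux}\prod_{y\in Y,\ y>x}(1+g_{uy})=\prod_{y\in Y}(1+g_{uy})-1 .
\]
No other factor depends on $\sigma_u$. Hence, \eqref{eq:trees} is the sum of $\zeta(S,T)$ over all skeletons $T$ in $S$.

Finally, suppose that a core edge $e$ of $T$ is not covered by a chord. Then no free edge inside $K$ joins the two sides of $T-e$. A free edge at a valley has its ends joined by valley edges of $T$, and so do any two vertices of a class $Y$. So these lie on one side as well. After expanding the sums over $Y$, equation \eqref{eq:bridge} gives $\zeta(S,T)=0$.
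\end{proof}

\subsection{The weight of a skeleton}
For a skeleton $T$ and $u\notin V(T)$, put
\[
H_u(T)=\frac1Q\sum\nolimits_ic_u\big(C_i\cap N^+(u)\big).
\]
This does not depend on the pattern. By \eqref{eq:degrees}, Definition \ref{def:adm}(c) and \eqref{eq:j}, we have
\begin{equation}\label{eq:H}
H_u(T)\le\frac{ts^2}Q\qquad\text{and}\qquad\sum_{u\notin V(T)}H_u(T)\le(1-\delta)\,j(T)\ln Q .
\end{equation}

\begin{lemma}\label{lem:weight}
For large $Q$, in either setting,
\[
|\zeta(S,T)|\le e^{\alpha|S|}\,(3s^2/Q)^{k(T)-1}\prod\nolimits_{u\in S\setminus V(T)}H_u(T).
\]
\end{lemma}

\begin{proof}
We treat the integer setting here. The complex setting is in Section \ref{sec:complex}.

Fix $Y\in\cY_u$ and the colours on $Y$. Let $y_0\in Y$ maximise $m(u,y)$, and put $p=\sum_{y\ne y_0}p_{uy}$. Then $p\le c_u(Y)/q\le ts^2/q=o(1)$. The probability that $\chi_{uy}=0$ for all $y\in Y$ lies between $1-p_{uy_0}-p$ and $1-p_{uy_0}$. Dividing by $\prod_y(1-p_{uy})$ gives
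\[
1-\frac p{1-p_{uy_0}}\ \le\ 1+h_{u,Y}\ \le\ \frac1{1-p}.
\]
Hence $|h_{u,Y}|\le(1+o(1))c_u(Y)/q$. Since $c_u$ is superadditive,
\begin{equation}\label{eq:h}
\sum\nolimits_{Y\in\cY_u}|h_{u,Y}|\le(1+o(1))H_u(T).
\end{equation}

There are at most $rk(T)/2$ free edges, and $0\le1+g_e\le1+2s^2/q$. So they contribute at most $e^{o(|S|)}$. For an edge $e=ux$, we have $\E[\,|g_e|\mid\sigma_x]=2p_e$. Removing leaves one at a time gives $\E\prod_{e\in T}|g_e|\le(2s^2/q)^{k(T)-1}$. The lemma follows.
\end{proof}

\subsection{Counting closed skeletons}
The following lemma is proved in Section \ref{sec:count}.

\begin{lemma}\label{lem:count}
Let $\varrho(\Gamma)\le r$ and $r,\ell\ge1$. At most $(8r)^\ell$ connected subgraphs $F$ of $\Gamma$ contain a given vertex and satisfy $|E(F)|+\#\{\text{bridges of }F\}\le\ell$.
\end{lemma}

\begin{lemma}\label{lem:skeletons}
For a constant $C\ge1$, let $W(T)=(C/Q)^{k(T)-1}Q^{(1-\delta/2)j(T)}$. The sum of $W(T)$ over the closed skeletons that contain a given vertex $v$ is $o(1)$.
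\end{lemma}

\begin{proof}
Consider skeletons with $k\ge2$ vertices, and direct their edges away from $v$. A steep edge is \emph{up} if it is directed from its tail to its head, and \emph{down} otherwise. Let $a$ be the number of edges that are up or flat.

At least $\deg_T(u)-1$ up edges leave each valley $u$, so there are at least $j(T)$ up edges. A leaf entered by a down edge would be a valley. Therefore
\begin{equation}\label{eq:a}
j(T)\le a\qquad\text{and}\qquad2\le\#\{\text{leaves of }T\}\le a+1 .
\end{equation}

\emph{Case 1: $a\ge k/30$.} There are at most $12^k$ ways to choose a rooted plane tree on $k$ vertices and a type for each edge. We embed it edge by edge, using \eqref{eq:degrees}, and charge a factor $Q^{1-\delta/2}$ to every up edge. The down, flat and up edges then contribute, respectively, at most
\[
\frac{Cr^2}Q=CQ^{\delta/240},\qquad\frac{Cr^2}{Qt}=\frac{CQ^{\delta/240}}t,\qquad CtQ^{-\delta/2}=\frac Ct .
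\]
So the total weight in this case is at most $(12CQ^{\delta/240})^k\,t^{-k/30}=(12CQ^{-\delta/240})^k$.

\emph{Case 2: $a<k/30$.} Choose a minimal set of chords that covers all core edges. For each chosen chord, mark one core edge that no other chosen chord covers.

By \eqref{eq:a}, $T$ splits into at most $2a$ paths whose internal vertices have degree two. No three consecutive edges of such a path are marked. Otherwise, the chord of the middle edge would cover only that edge, which is impossible in a simple graph. Hence, we have chosen at most $2k/3+2a$ chords.

Let $F$ be the union of $T$ and these chords. Its bridges are valley edges. Since valleys have degree at least two, there are at most $2j(T)\le2a$ valley edges. Thus
\[
|E(F)|+\#\{\text{bridges of }F\}\le5k/3+4a\le9k/5 .
\]
Each $F$ has at most $2^{9k/5}$ spanning trees. By Lemma \ref{lem:count}, there are at most $(16r)^{9k/5}$ skeletons in this case. By \eqref{eq:a}, each has weight at most $C^kQ^{-k+2a}\le C^kQ^{-14k/15}$. Since $r^{9/5}\le Q^{0.904}$, their total weight is at most $(256CQ^{-1/40})^k$.

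Summing the two bounds over $k\ge2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:polymer}]
Let $w(S)$ be the sum of the bounds in Lemma \ref{lem:weight} over the closed skeletons in $S$. By Lemma \ref{lem:resum}, $|\zeta(S)|\le w(S)$ for every pattern.

Fix a closed skeleton $T$ with $k$ vertices. Its total contribution to $\sum_Sw(S)e^{\alpha|S|}$ is at most
\[
e^{2\alpha k}\Big(\frac{3s^2}Q\Big)^{k-1}\prod_{u\notin V(T)}\big(1+e^{2\alpha}H_u(T)\big)\ \le\ W(T),
\]
where we take $C=9s^2$. Here we used \eqref{eq:H} and $e^{\delta/2}(1-\delta)\le1-\delta/2$.

Now restrict the sum to $S\ni v$. The skeletons that contain $v$ contribute $o(1)$, by Lemma \ref{lem:skeletons}. Any other skeleton contributes at most $e^{2\alpha}H_v(T)W(T)$, and this is zero unless $T$ meets $N^+(v)$. By \eqref{eq:degrees}, \eqref{eq:H} and Lemma \ref{lem:skeletons}, these skeletons contribute at most $(2t^2s^2/Q)\cdot o(1)$. This proves \eqref{eq:KP}.
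\end{proof}

\section{Proof of results in Section \ref{sec:intro} - Algorithms and roots}\label{sec:alg}

Put $\eta=\alpha/32$, and let $Q$ be large enough for Theorem \ref{thm:polymer}. Then Theorem \ref{thm:KP} applies to every $\delta$-admissible partition, with bounds $b_X$ that do not depend on the pattern. We truncate the expansion as in Helmuth, Perkins and Regts \cite{HPR}.

\begin{lemma}\label{lem:fptas}
For fixed $\delta$ and a fixed large integer $q$, there is an FPTAS for $Z(\pi)$, given a $\delta$-admissible partition and a pattern $\pi$. Also, $Z(\pi)>0$.
\end{lemma}

\begin{proof}
Theorem \ref{thm:KP} gives $\Xi_Y>0$ for all $Y$. By \eqref{eq:Zpi}, it suffices to approximate $\ln\Xi_\cB=\sum_X\Phi_X$ within an additive error $\theta$.

By \eqref{eq:bX}, the sets with $|X|>\ell$ contribute at most $|V|e^{-\alpha\ell/2}$. So we may take $\ell=O(\ln(|V|/\theta))$. Since $\Gamma$ has bounded degree, its connected sets of size at most $\ell$ can be listed in time $|V|e^{O(\ell)}$. For each of them, M\"obius inversion gives $\Phi_X=\sum_{Y\subseteq X}(-1)^{|X\setminus Y|}\ln\Xi_Y$. Each $\Xi_Y$ is computed by enumerating at most $q^{s\ell}$ colourings.
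\end{proof}

\subsection{Proof of Theorem \ref{thm:roots}}
Let $\delta=\eps/2$. We check that the partition into singletons is $\delta$-admissible for large $Q$.

Under assumption (a), the bound on $\varrho(\Gamma)$ is clear. For $|X|\ge2$, inequality \eqref{eq:basic} bounds the total overlap by $\varrho^2(|X|-1)/2\le(1-\delta)(|X|-1)Q\ln Q$.

Under assumption (b), we have $\varrho^2\le4Q^{1+\eps/1000}\ln Q\le Q^{1+\delta/240}$. For any $x\in X$, we have $(d_X(u)-1)_+\le d_{X\setminus\{x\}}(u)$. So the total overlap is at most $\Delta(|X|-1)\le(1-\delta)(|X|-1)Q\ln Q$.

In both cases, Theorem \ref{thm:KP} gives $\Xi_V\ne0$, and \eqref{eq:single} gives $P_G(q)\ne0$. There is only one pattern, so for integer $q$ Lemma \ref{lem:fptas} is the required FPTAS. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:fpras}}
Compute the partition of Theorem \ref{thm:blocks}. Consider the distribution $\nu(\pi)=Z(\pi)/P_G(q)$ on patterns. Each block has a bounded number of patterns, and $\nu$ is positive on their product. By \eqref{eq:Zpi},
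\[
\ln Z(\pi)=\sum\nolimits_u\ln(q)_{|\pi_u|}+\sum\nolimits_e\ln(1-p_e)+\sum\nolimits_X\Phi_X .
\]
Here $p_e$ depends only on the patterns at the ends of $e$, and $\Phi_X$ only on those in $X$. For $u\ne v$, the terms that involve both blocks have total absolute value at most
\[
J(v,u)=\frac{2s^2}qA_\Gamma(v,u)+\sum\nolimits_{X\ni u,v}b_X .
\]
Put $J(v,v)=0$. Changing $\pi_u$ multiplies each conditional probability at $v$ by at least $e^{-4J(v,u)}$. Hence we may take $R=4J$ in Theorem \ref{thm:hayes}.

The first part of $J$ has norm $2s^2\varrho(\Gamma)/q=o(1)$. The second part is symmetric. By \eqref{eq:bX}, its row sums are at most $\sum_{X\ni v}|X|b_X\le2\eta/\alpha=1/16$. So $\|R\|\le1/2$ for large $q$. The same bound holds after fixing the patterns of any set of blocks, since this replaces $R$ by a principal submatrix.

By Lemma \ref{lem:fptas}, a step of Glauber dynamics for $\nu$ can be simulated in polynomial time, with any inverse polynomial error. Thus we can sample approximately from $\nu$, conditional on the patterns of any set of blocks.

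We finish with the reduction of Jerrum, Valiant and Vazirani \cite{JVV}. Go through the blocks in turn. Use samples to choose a pattern whose conditional probability is bounded below by a constant, estimate that probability with relative error $O(\theta/|V|)$, and fix the pattern. This produces a pattern $\pi^*$ and an estimate of $\nu(\pi^*)$. Finally, $P_G(q)=Z(\pi^*)/\nu(\pi^*)$, and Lemma \ref{lem:fptas} approximates the numerator. \hfill$\square$

\section{Proof of Theorems \ref{thm:hard} and \ref{thm:slow}}\label{sec:hard}

We use standard Peierls estimates for the Potts model on an expander; compare \cite{JKP}. Put $\xi=\eps/20$. Choose $d$ such that $d-1$ is a prime congruent to $1$ modulo $4$, and $(1+\eps/6)(1-2/\sqrt d)\ge1+2\xi$.

Given $n_0$, one can construct in time polynomial in $n_0$ a $d$-regular graph $H$ on $n\ge n_0$ vertices, with second eigenvalue at most $2\sqrt d$ \cite{LPS}. The edge boundary of any vertex set $S$ then satisfies $|\partial S|\ge(d-2\sqrt d)|S|(1-|S|/n)$. We take $q$ large in terms of $\eps$, and $n\ge16/\xi^2$.

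For $c\in\{1,2\}$, let $b=\lceil c(1+\eps/6)q\ln q/d\rceil$. The \emph{gadget} $G_c$ is obtained by replacing each edge of $H$ by $b$ paths of length two. We call the vertices of $H$ \emph{hubs}. The gadget is bipartite and biregular, so
\[
\varrho(G_c)^2=2db=(2c+c\eps/3+o(1))\,q\ln q .
\]

The middle vertex of a path has $q-1$ available colours if the two hubs agree, and $q-2$ otherwise. So, in a uniform proper colouring, the hub colours follow the Potts distribution
\[
\mu(\sigma)\propto\exp\big(-\beta\cdot\#\{xy\in E(H):\sigma_x\ne\sigma_y\}\big),\qquad\beta=b\ln\frac{q-1}{q-2}.
\]
We have $\beta\ge b/q$ and $\beta d\le3\ln q$. Therefore
\begin{align}
\beta|\partial S|&\ge c(1+2\xi)(1-|S|/n)|S|\ln q&&\text{for all }S,\label{eq:exp1}\\
\beta|\partial S|&\ge c(1+\xi)|S|\ln q&&\text{for }|S|\le\xi n/2.\label{eq:exp2}
\end{align}

\subsection{Proof of Theorem \ref{thm:slow}}
Take $G_1$, which has $O(n)$ vertices, and let $\ell=\lfloor\xi n/2\rfloor$. Let $\Omega$ be the set of colourings in which at most $\ell$ hubs have a colour other than $1$. By symmetry, $\Omega$ has probability at most $1/q$.

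Glauber dynamics can leave $\Omega$ only when there are exactly $\ell$ such hubs. Compare these configurations with the one in which all hubs have colour $1$. By \eqref{eq:exp2}, their probability conditional on $\Omega$ is at most $2^nq^\ell q^{-(1+\xi)\ell}=e^{-\Omega(n)}$. So $\Omega$ has exponentially small conductance, and the theorem follows. \hfill$\square$

\subsection{The phases of the gadget}
From now on, $c=2$. A colouring of the hubs has \emph{phase} $i$ if some connected subgraph of $H$ with more than $(1-\xi/2)n$ vertices has colour $i$ throughout. A hub of any other colour is then a \emph{defect}. Let $\mu_i$ be $\mu$ conditional on phase $i$.

\begin{lemma}\label{lem:phases}
Under $\mu$, the probability that there is no phase is at most $q^{-\xi n/4}$. Under $\mu_i$, the probability that all hubs in a given set $I$ are defects is at most $q^{-(1+\xi)|I|}$.
\end{lemma}

\begin{proof}
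The monochromatic components of a colouring partition $H$, and there are at most $2^{dn/2}$ such partitions. The colourings with given parts $S_1,S_2,\dots$ have total weight at most $\prod_jqe^{-\beta|\partial S_j|/2}$.

Suppose that there is no phase. By \eqref{eq:exp2}, a part of size at most $\xi n/2$ contributes at most $q^{-\xi|S_j|}$. There are at most $2/\xi$ other parts, and by \eqref{eq:exp1} each contributes at most $q^{1-\xi|S_j|/2}$. So the total weight is at most $2^{dn/2}q^{2/\xi-\xi n/2}\le q^{-\xi n/4}$. A constant colouring has weight $1$, and the first bound follows.

For the second bound, let $I\ne\emptyset$. Let $S$ be the union of those components of the defect set which meet $I$. Recolouring $S$ with colour $i$ keeps the phase, and multiplies the weight by at least $e^{\beta|\partial S|}$. So a given $S$ occurs with probability at most $q^{|S|}q^{-2(1+\xi)|S|}$. Exploring from $I$ shows that there are at most $2^{d\ell}$ choices of $S$ of size $\ell$. Finally, $\sum_{\ell\ge|I|}(2^dq^{-1-2\xi})^\ell\le q^{-(1+\xi)|I|}$.
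\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}
We reduce from the following problem.

\begin{theorem}[\cite{Petrank}]
There is $\gamma\in(0,1)$ for which it is NP-hard to distinguish $3$-colourable graphs from graphs in which every $3$-colouring leaves at least a $\gamma$ fraction of the edges monochromatic.
\end{theorem}

Take an instance with $m_0$ edges, and add $q-3$ new vertices. Join each pair of new vertices by $m_0$ parallel edges. Join each new vertex to each old vertex $x$ by $\deg(x)$ parallel edges. The resulting multigraph has at most $q^2m_0$ edges, and in the YES case it is $q$-colourable.

In the NO case, every $q$-colouring has at least $\gamma m_0$ monochromatic edges. This is clear if two new vertices have the same colour. Otherwise, any old vertex that shares a colour with a new one can be moved to one of the three remaining colours, without increasing the number of monochromatic edges.

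Repeating every edge equally often, we get a multigraph $F$ with $N$ vertices and $m\ge Nq^3$ edges. In the NO case, every $q$-colouring of $F$ has at least $\ell=\gamma m/q^2$ monochromatic edges.

Let $G^0$ consist of one copy of $G_2$ for each vertex of $F$, with $n\ge2m$ hubs in each copy. For each edge of $F$, add an edge between two unused hubs of the corresponding copies. We call these edges \emph{links}, and the resulting graph $G$. The links form a matching, so $\varrho(G)\le\sqrt{2db}+1$. At most $2db$ self-avoiding walks of length two start from any vertex. Hence, both $G^0$ and $G$ satisfy the conditions of the theorem.

Colour the hubs of each copy according to $\mu$, independently, and let $X$ count the monochromatic links. Then
\[
P_G(q)/P_{G^0}(q)=\Pr[X=0].
\]

\emph{The NO case.} Suppose that every copy has a phase, and condition on the phases. Select $\lceil\ell\rceil$ links that join copies of equal phase. If $X=0$, each of them has a defect at one end. By Lemma \ref{lem:phases},
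\[
\Pr[X=0]\le Nq^{-\xi n/4}+(2q^{-1-\xi})^\ell\le2q^{-\ell}.
\]

\emph{The YES case.} With probability at least $(2q)^{-N}$, the phases form a fixed proper colouring of $F$. Condition on this event. By Lemma \ref{lem:phases} and symmetry, a hub takes any given colour other than its phase with probability at most $q^{-1-\xi}/(q-1)$. So a link is monochromatic with probability at most $4q^{-2-\xi}$. Put $\theta=8q^{-2-\xi}$. Markov's inequality gives, without the conditioning,
\[
\Pr[X\le\theta m]\ge\tfrac12(2q)^{-N}.
\]

Given a hub colouring with $X\le\theta m$, add $1$ modulo $q$ to the colour at a designated end of each monochromatic link. The result has $X=0$. Its probability is smaller by a factor of at most $e^{\beta d\theta m}\le q^{3\theta m}$. Each colouring has at most $\sum_{i\le\theta m}\binom mi\le(e/\theta)^{\theta m}\le q^{3\theta m}$ preimages. Since $N\le m/q^3$, for large $q$ we get
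\[
\Pr[X=0]\ge\tfrac12(2q)^{-N}q^{-6\theta m}\ge q^{-\ell/2}.
\]

We have $\ell\ge\gamma q$, so approximating $P_G(q)$ and $P_{G^0}(q)$ within a factor $2$ distinguishes the two cases. An FPRAS would give ${\rm NP}\subseteq{\rm BPP}$, and hence ${\rm NP}={\rm RP}$. \hfill$\square$

\section{Remaining Proofs}\label{sec:remaining}

\subsection{Proof of Lemma \ref{lem:count}}\label{sec:count}
Mingo and Speicher \cite{MS} proved operator norm bounds for the copies of one fixed bridgeless graph. To count all shapes at once, we adapt the percolation argument used for lattice animals \cite{Kesten}.

Let $v$ be the given vertex. Every subgraph $F$ in question can be built from $v$ by adding walks, of total length at most $\ell$, each having both ends among the vertices already present. Indeed, take a missing edge of $F$ at a present vertex. If it is a bridge, cross it and return. Otherwise, follow a cycle through it until the first return to a present vertex. This uses each bridge twice and every other edge once. Note also that $|V(F)|\le\ell$.

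For $1\le i\le\ell$, select each walk of length $i$ in $\Gamma$ independently with probability $(2r)^{-i}$. Starting from $v$, keep adding selected walks whose ends are both present. Let $F^*$ be the final subgraph.

We have $F^*=F$ whenever the walks that build $F$ are selected, and no other walk with both ends in $V(F)$ is selected. The number of walks of length $i$ with both ends in $V(F)$ is $\langle\one_{V(F)},A_\Gamma^i\one_{V(F)}\rangle\le r^i\ell$. Since $1-p\ge4^{-p}$ for $0\le p\le1/2$,
\[
\Pr[F^*=F]\ge(2r)^{-\ell}\prod\nolimits_{i\ge1}4^{-\ell2^{-i}}=(8r)^{-\ell}.
\]
These events are disjoint for different $F$, which proves the lemma. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:weight} in the complex setting}\label{sec:complex}
Here $g_e=-1$ if $e$ is monochromatic, and $g_e=1/(q-1)$ otherwise. If $i$ distinct colours appear on $Y$, then
\[
h_{u,Y}=(1-i/q)(1-1/q)^{-|Y|}-1=\frac{|Y|-i}q+O\Big(\frac{|Y|^2}{Q^2}\Big).
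\]
This is exactly zero when $|Y|=1$. Since $|Y|\le t$, the bound \eqref{eq:h} still holds. The free edges again contribute at most $e^{o(|S|)}$ in modulus. It remains to deal with the fact that $\E$ is no longer a positive functional.

Write $k=k(T)$. Let $\Gamma'$ be obtained from $\Gamma[V(T)]$ by turning $N^+(u)\cap K(T)$ into a clique, for each $u\in S\setminus V(T)$. It has $m'\le(r+t^2)|S|$ edges. The integrand of $\zeta(S,T)$ is a function $f(\tau)$ of the partition $\tau$ of $V(T)$ into monochromatic components of $\Gamma'$. As rational functions of $q$,
\[
\zeta(S,T)=\sum\nolimits_\tau f(\tau)\,q^{-k}P_{\Gamma'/\tau}(q),
\]
where $\tau$ ranges over the partitions into connected parts, and $\Gamma'/\tau$ is the simple quotient graph.

By Whitney's broken circuit theorem, the coefficient of $q^{|\tau|-i}$ in $P_{\Gamma'/\tau}$ has absolute value at most $\binom{m'}i$. Hence
\[
|q^{-k}P_{\Gamma'/\tau}(q)|\le Q^{|\tau|-k}(1+1/Q)^{m'} .
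\]
Given $\tau$, let $F_1$ be the set of edges of $T$ that lie inside its parts. Add a set $F_2$ of further edges of $\Gamma'$, so that $F_1\cup F_2$ is a forest whose components are the parts of $\tau$. The pair $(F_1,F_2)$ determines $\tau$, and $|F_1|+|F_2|=k-|\tau|$. Summing over all pairs gives
\[
\sum_\tau Q^{|\tau|-k}\prod_{e\in T}|g_e|\le\Big(\frac1Q+\frac1{Q-1}\Big)^{k-1}(1+1/Q)^{m'} .
\]
Since $(1+1/Q)^{2m'}=e^{o(|S|)}$, the lemma follows. \hfill$\square$

\end{document}
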